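\documentclass[draft,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pd}{P_{\mathrm{dec}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}

\title{Among symmetric channels, generalized spectra determine the error probability only for erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over an erasure channel, the block error probability of a linear code is a function of its generalized spectra or, equivalently, of its Tutte polynomial. We show that this fails on every other $q$-ary channel with affine symmetry, and so on every other binary-input symmetric channel. For each such channel we construct two families of codes with identical spectra. One achieves capacity. The block error probability of the other tends to one, even on all sufficiently close channels. On the given channel itself, the same separation holds for codes of length $n$ and minimal distance at least $n^{\nu}$, for any $\nu<1/3$.
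\end{abstract}

\section{Introduction}

The generalized spectra of a linear code count its subcodes by dimension and support size. They refine Wei's weight hierarchy \cite{wei} and carry the same information as the Tutte polynomial \cite{greene,britz}. Lemes and Firer \cite{LF} wrote the error probability over an erasure channel in terms of a matrix that the spectra determine, and derived bounds from it. They left open what the spectra say about other channels.

Two kinds of results bear on this question. Britz and Rutherford \cite{BR} found binary codes with the same Tutte polynomial and different covering radii. The error probabilities of these codes over the binary symmetric channel are therefore different polynomials, but such an example says nothing about thresholds. In the other direction, erasure performance is known to give guarantees on other channels \cite{HSS}. The sharp form, due to Hassani, Kudekar, Mondelli and Urbanke \cite{HKMU}, is that a binary linear code does at least as well on a symmetric channel as on the erasure channel with the same Bhattacharyya parameter. They also construct codes that achieve capacity for erasures but not for errors. Those codes are only required to share their erasure \emph{threshold} with good codes. Equality of spectra is far more restrictive: it fixes the entire erasure error curve, the distribution of list sizes, and the weight enumerators of all extension codes and of their duals.

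We show that even exact equality of spectra does not suffice. Over any finite field, let $W$ be a symmetric channel (in the sense of Section \ref{sec:def}) that is not an erasure channel. We construct two families of codes with identical spectra. One achieves the capacity of $W$, and the other has block error probability tending to one on a whole neighborhood of $W$ (Theorem \ref{thm:main}). Thus the dependence on the spectra that underlies \cite{LF} characterizes erasure channels, and the spectra do not determine the block decoding threshold for errors (Corollary \ref{cor:main}). These codes have logarithmic minimal distance. A second construction separates the error probabilities on $W$ itself with polynomial minimal distance (Theorem \ref{thm:dist}).

The proof first finds one pair of codes with equal spectra and different conditional entropies on $W$ (Section \ref{sec:entropy}). This difference must then be amplified while all entries of the spectra stay equal. Concatenation with an arbitrary outer code need not keep them equal, so we use outer codes with very large permutation groups (Lemma \ref{lem:sym}). The first pair is obtained in the manner of Tutte's rotors and Gray's codichromatic graphs \cite{tutte}, together with Brylawski's substitution principle \cite{bry}. The error estimates use the methods of Gallager \cite{gal} and of Shannon, Gallager and Berlekamp \cite{SGB}.

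\section{Basic definitions and notation}\label{sec:def}

\subsection{Symmetric channels}

A channel $W$ is memoryless, with input alphabet $\F_q$ and an arbitrary output alphabet. For a uniform input, let $\pi$ be the posterior distribution on $\F_q$ and let $\mu$ be the law of $\pi$. We may take $\pi$ itself as the output. Given the input $x$, it has density $q\pi(x)$ with respect to $\mu$. We identify $W$ with $\mu$, and give the set of channels the topology of weak convergence.

We call $W$ \emph{symmetric} if $\mu$ is invariant under all maps $x\mapsto ax+b$ with $a\neq0$. For $q=2$ these are the usual binary-input symmetric channels. The $q$-ary symmetric channel is an example for every $q$. All channels below are symmetric. We call $W$ an \emph{erasure channel} if $\pi$ is almost surely a point mass or uniform. This includes the noiseless and the useless channel.

Send a uniform word of a linear code $C$ through $W$. We write $\Pd(C,W)$ for the block error probability of maximum likelihood decoding, with ties broken uniformly. We write $H(C,W)$ for the conditional entropy of the word given the output, and $I(C,W)=\ln|C|-H(C,W)$. The capacity is $I(W)=I(\F_q,W)$, in nats. By symmetry, these quantities do not change when $C$ is replaced by a coset, and $\Pd$ may be computed assuming that the zero word is sent. The direct sum of $L$ copies of $C$ is denoted by $C^L$.

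\subsection{Generalized spectra}

For an $[n,k]_q$-code $C$, let $A^i_j(C)$ be the number of $i$-dimensional subcodes whose support has $j$ elements. As in \cite{LF}, $(A^i_j)$ is the \emph{spectra-matrix}. Two codes of the same length are \emph{isospectral} if they have the same spectra-matrix.

Let $a^i_r$ be the number of $r$-sets of coordinates such that the words supported inside the set form a space of dimension $i$. Double counting gives
\[
\sum_i a^i_r\genfrac[]{0pt}{}{i}{t}_q=\sum_j A^t_j\binom{n-j}{r-j},
\]
which is a triangular system for the $a^i_r$. Over the channel with erasure probability $p$, \cite[Proposition II.2]{LF} reads
\begin{equation}\label{eq:LF}
\Pd=\sum_{i,r}a^i_r(1-q^{-i})p^r(1-p)^{n-r}.
\end{equation}
So isospectral codes have the same error probability on every erasure channel.

Let $C^{(e)}$ be the set of $e$-tuples of codewords, and let $w(\mathbf c)$ be the size of the union of the supports of the entries of $\mathbf c$. Sorting tuples by their span gives (compare \cite{klove})
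\begin{equation}\label{eq:enum}
\mathcal W_e(C):=\sum_{\mathbf c\in C^{(e)}}z^{w(\mathbf c)}=\sum_{i,j}A^i_jz^j\prod_{t=0}^{i-1}(q^e-q^t).
\end{equation}
Hence two codes of the same length are isospectral if and only if they have the same $\mathcal W_e$ for all $e\geq1$. In particular, direct sums preserve isospectrality. Linear maps act on tuples entry by entry.

\subsection{Series and parallel compositions}

The \emph{parallel} composition $V\parallel V'$ sends its input through both channels. The \emph{series} composition $V*V'$ splits its input uniformly as $x_1+x_2$, and sends $x_1$ through $V$ and $x_2$ through $V'$. Both operations preserve symmetry and are continuous.

Fix a nontrivial additive character $\chi$ of $\F_q$ and put $\hat\pi(t)=\sum_x\pi(x)\chi(tx)$. Define
\[
m(V)=\E|\hat\pi(1)|^2,\qquad Z(V)=q\,\E\sqrt{\pi(0)\pi(1)}.
\]
Symmetry gives $\E|\hat\pi(t)|^2=m(V)$ for $t\neq0$, and $\E\,\hat\pi(t)\overline{\hat\pi(t')}=0$ for $t\neq t'$. Parseval's identity gives
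\begin{equation}\label{eq:pars}
1-m(V)=\frac{q}{q-1}\,\E\Big(1-\sum_x\pi(x)^2\Big).
\end{equation}
Thus $0<m(V)<1$ unless $V$ is useless or noiseless.

\begin{prop}\label{prop:elem}
For symmetric channels $V,V'$:
\begin{enumerate}
\item[(i)] $m(V*V')=m(V)m(V')$, and $\frac{q-1}{2q}m(V)\leq I(V)\leq(q-1)m(V)$.
\item[(ii)] If $0<m(V)<1$, then $0<Z(V)<1$ and $(1-m(V^{\parallel j}))^{1/j}\to Z(V)$ as $j\to\infty$.
\end{enumerate}
\end{prop}

\begin{IEEEproof}
The posterior of $V*V'$ is the convolution of two independent posteriors, which gives the first statement. The mean $\chi^2$-divergence of $\pi$ from the uniform distribution is $(q-1)m(V)$. The bounds on $I(V)$ follow from Pinsker's inequality and from the fact that relative entropy is at most $\chi^2$.

The affine maps act doubly transitively, so $Z(V)=0$ only for the noiseless channel and $Z(V)=1$ only for the useless one. Since
\[
\min(\pi(0),\pi(1))\leq1-\sum_x\pi(x)^2\leq\sum_{x\neq x'}\min(\pi(x),\pi(x')),
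\]
the quantity $1-m$ is within constant factors of $q\,\E\min(\pi(0),\pi(1))$. For $V^{\parallel j}$ the latter equals $Z(V)^j\,\E e^{-|S_j|/2}$. Here $S_j$ is a sum of $j$ independent copies of $\ln(\pi(0)/\pi(1))$ under the law proportional to $\sqrt{\pi(0)\pi(1)}\,\mu$. These copies are integrable, and they are symmetric about zero because of the map $x\mapsto1-x$. By the law of large numbers, $\E e^{-|S_j|/2}=e^{-o(j)}$.
\end{IEEEproof}

\subsection{Error probability and Gallager's function}

Let $0<\rho<1$ and $s=1/(1+\rho)$. For a word $c$ of a linear code $C$ of length $n$, the output has density $f_c=\prod_iq\pi_i(c_i)$ with respect to $\mu^n$. Put
\[
\bar f=\frac1{|C|}\sum_{c\in C}f_c^s,\qquad e^{-E_C}=\int\bar f^{\,1+\rho}d\mu^n,\qquad \xi=\frac{f_0^s}{\bar f},\qquad \cL(c)=\frac{f_c}{f_0}.
\]
The probability measure $\bar\sQ=e^{E_C}\bar f^{\,1+\rho}\mu^n$ is invariant under translation by codewords. Hence $\sQ=\xi\bar\sQ$ is also a probability measure. The law of the output when zero is sent is
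\begin{equation}\label{eq:tilt}
\sP=f_0\,\mu^n=e^{-E_C}\xi^\rho\,\sQ .
\end{equation}
Finally, put $R_C=\E_{\sQ}\ln\xi$. Under direct sums, the measures and the functions $\xi$ multiply, while $E_C$ and $R_C$ add. The following facts are classical \cite{gal,SGB}.

\begin{prop}\label{prop:gal}
With this notation:
\begin{enumerate}
\item[(i)] $E_C$ and $R_C$ are nonnegative and continuous in $W$, and $E_C/\rho\to I(C,W)$ as $\rho\to0$. The moment $\E_\sQ\ln^2\xi$ is bounded in terms of $|C|$ alone. Moreover, $E_C>\rho R_C$ unless $\xi$ is $\sP$-almost surely constant.
\item[(ii)] Let $c_1,\dots,c_M$ be random words, independent of the output, each uniform on $C$. Then $\E\,\E_\sP\big(\sum_j\cL(c_j)^s\big)^\rho\leq M^\rho e^{-E_C}$. Also, $\E_\sP\big(\sum_{c\in C}\cL(c)^s\big)^\rho=|C|^\rho e^{-E_C}$.
\item[(iii)] For every subcode $D\subseteq C$ and every $y>0$,
\[
\sQ\big(\xi\leq y\text{ and }\cL(c)<1\text{ for all nonzero }c\in D\big)\leq y/|D|.
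\]
\end{enumerate}
\end{prop}

\begin{IEEEproof}
(i) Nonnegativity follows from Jensen's inequality. Both $e^{-E_C}$ and $R_Ce^{-E_C}$ are integrals of continuous functions of $(\pi_1,\dots,\pi_n)$. The limit is the derivative of $E_C$ at $\rho=0$. We have $\E_\sQ\ln^2\xi=\E_{\bar\sQ}\,\xi\ln^2\xi$ with $0\leq\xi\leq|C|$. By (\ref{eq:tilt}), $E_C-\rho R_C$ is the relative entropy of $\sQ$ with respect to $\sP$.

(ii) The average of $\cL(c)^s$ over $C$ is $1/\xi$, and $\E_\sP\,\xi^{-\rho}=e^{-E_C}$. Apply Jensen's inequality to the choice of the words.

(iii) The translates by $D$ of the event ``$f_c<f_0$ for all nonzero $c\in D$'' are disjoint. So this event has $\bar\sQ$-measure at most $1/|D|$, and $\sQ=\xi\bar\sQ$.
\end{IEEEproof}

\section{Codes with the same spectra-matrix}

This section gives two ways of producing isospectral codes. The first will provide an initial pair, and the second will allow us to amplify it.

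A \emph{pointed code} $(A,u)$ is a linear code $A$ with a nonzero linear functional $u:A\to\F_q$. It \emph{realizes} the channel that, on input $x$, sends a uniform word of $u^{-1}(x)$ through $W$. Let $\cS$ be the smallest class of channels that contains $W$ and is closed under $*$ and $\parallel$. Every member of $\cS$ is realized by a pointed code. Indeed, $(\F_q,\mathrm{id})$ realizes $W$. Series composition corresponds to $A\oplus A'$ with the functional $u+u'$. Parallel composition corresponds to the subcode $u=u'$ of $A\oplus A'$ with the functional $u$.

\begin{lemma}\label{lem:pointed}
Let $(A,u)$ and $(A,v)$ realize $U$ and $U'$. Suppose that $\ker u$ and $\ker v$ differ by a permutation of coordinates, and that $m(U)\neq m(U')$. Then there are isospectral codes $B,B'$ with $I(B,W)\neq I(B',W)$.
\end{lemma}

\begin{IEEEproof}
Let $B=\{(a_1,\dots,a_L)\in A^L:\sum_iu(a_i)=0\}$, and define $B'$ in the same way from $v$.

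For $x\in\F_q^e$, let $F(x)$ be the sum of $z^{w(\mathbf a)}$ over the tuples $\mathbf a\in A^{(e)}$ with $u(\mathbf a)=x$. The group $GL_e(\F_q)$ acts on tuples and preserves $w$, so $F$ is constant on nonzero $x$. Also, $F(0)=\mathcal W_e(\ker u)$ and $\sum_xF(x)=\mathcal W_e(A)$. Hence $u$ and $v$ give the same function $F$, and
\[
\mathcal W_e(B)=\sum_{x_1+\dots+x_L=0}\ \prod_iF(x_i)=\mathcal W_e(B').
\]

For a uniform word of $A^L$, apply the chain rule, revealing $\sum_iu(a_i)$ first. This gives
\[
H(B,W)=L\,H(A,W)-\ln q+I(U^{*L}),
\]
and similarly for $B'$. By Proposition \ref{prop:elem}(i), $I(U^{*L})\neq I(U'^{*L})$ for large $L$.
\end{IEEEproof}

\begin{lemma}\label{lem:nine}
For any $\alpha,\beta,\gamma\in\cS$ there are pointed codes $(A,u)$ and $(A,v)$, whose kernels differ by a permutation of coordinates, that realize
\begin{align*}
U&=[\gamma*(\alpha\parallel\beta)]\parallel\big[\beta*\big(\alpha\parallel(\gamma*\beta*(\alpha\parallel\gamma))\big)\big],\\
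U'&=[\beta*(\alpha\parallel\gamma)]\parallel\big[\gamma*\big(\alpha\parallel(\beta*\gamma*(\alpha\parallel\beta))\big)\big].
\end{align*}
\end{lemma}

\begin{IEEEproof}
Fix pointed codes that realize $\alpha,\beta,\gamma$. A \emph{block of type} $(x,y)$ consists of one word from each of them, with functional values $t$, $x-t$ and $y-t$, for some $t\in\F_q$. Let $A$ consist of all concatenations of three blocks of types
\[
(u,v),\qquad(0,u),\qquad(v,0),
\]
for some $u,v\in\F_q$. Both $u$ and $v$ are linear functionals on $A$. In $\ker u$ the types are $(0,v),(0,0),(v,0)$. In $\ker v$ they are $(u,0),(0,u),(0,0)$. So the kernels differ by a permutation of the blocks.

Write $u=t+(u-t)$ in the second block. Since signs do not affect a symmetric channel, this block observes $u$ through $\gamma*(\alpha\parallel\beta)$. Likewise, the third block observes $v$ through $\beta*(\alpha\parallel\gamma)$. In the first block, $t$ is observed directly through $\alpha$. It is also observed as $v-(v-t)$, through $\gamma*\beta*(\alpha\parallel\gamma)$. Since $u-t$ is observed through $\beta$, we obtain $U$. Exchanging the roles of $u$ and $v$ gives $U'$.
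\end{IEEEproof}

Now let $X=\F_q^k$, and let $\Gamma=GL(X)^N$ act on $X^N$. Consider a linear code $D$ with a linear map $\phi:D\to X^N$. We call $(D,\phi)$ \emph{equivariant} if, for every $h\in\Gamma$, some permutation $\sigma_h$ of coordinates preserves $D$ and satisfies $\phi\sigma_h=h\phi$. Given a code $B$ of dimension $k$, fix a linear encoder $X\to B$, also denoted by $B$. Define
\[
D[B]=\{(d,\ B^N\phi(d)):d\in D\}.
\]

\begin{lemma}\label{lem:sym}
If $(D,\phi)$ is equivariant and $B,B'$ are isospectral, then $D[B]$ and $D[B']$ are isospectral.
\end{lemma}

\begin{IEEEproof}
For $\mathbf x=(\mathbf x_1,\dots,\mathbf x_N)$ with $\mathbf x_i\in X^{(e)}$, let $F(\mathbf x)$ be the sum of $z^{w(\mathbf d)}$ over the tuples $\mathbf d\in D^{(e)}$ with $\phi(\mathbf d)=\mathbf x$. Equivariance gives $F(h\mathbf x)=F(\mathbf x)$. Averaging over $\Gamma$,
\[
\mathcal W_e(D[B])=\sum_{\mathbf x}F(\mathbf x)\prod_{i=1}^N\Big(\frac1{|GL(X)|}\sum_{g\in GL(X)}z^{w(Bg\mathbf x_i)}\Big).
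\]
If the entries of $\mathbf x_i$ span a space of dimension $t$, then the entries of $Bg\mathbf x_i$ span a uniformly random $t$-dimensional subcode of $B$. The $i$-th factor is therefore $\sum_jA^t_j(B)z^j/\genfrac[]{0pt}{}{k}{t}_q$, which is the same for $B'$.
\end{IEEEproof}

\section{Spectra-matrix and conditional entropy}\label{sec:entropy}

From here on, $W$ is a symmetric channel that is not an erasure channel. We want to show that $m(U)\neq m(U')$ in Lemma \ref{lem:nine} for some $\alpha,\beta,\gamma$. For this we expand around the nearly useless channels
\[
G_L=W^{*L},\qquad \varepsilon_L=m(G_L)=m(W)^L\to0.
\]
The coefficient $q-4$ that appears below is familiar from Sly's work on the Potts model \cite{sly}.

\begin{lemma}\label{lem:weak}
There are a continuous function $\psi$ on channels, and constants $\kappa\geq-2$ and $\zeta\neq\kappa+2$, such that as $L\to\infty$:
\begin{enumerate}
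\item[(a)] $m(V\parallel(G_L*V'))=m(V)+\varepsilon_Lm(V')\psi(V)+o(\varepsilon_L)$;
\item[(b)] $\psi(G_L*V')=1+\kappa\,\varepsilon_Lm(V')+o(\varepsilon_L)$;
\item[(c)] $Z(G_L)=1-\zeta\varepsilon_L+o(\varepsilon_L)$.
\end{enumerate}
The estimates are uniform over $V,V'\in\cS$. They also hold when $V'$ is noiseless, that is, when $G_L*V'=G_L$.
\end{lemma}

\begin{IEEEproof}
Let $\sigma$ be the posterior of $G_L*V'$ and let $\pi$ be that of $V$.

\emph{Case 1: the posterior of $W$ has, with positive probability, a Fourier coefficient of modulus strictly between $0$ and $1$.} The third absolute moment of a nontrivial Fourier coefficient of $W$ is then smaller than $m(W)$. These moments multiply under $*$. So $\delta=\sum_{t\neq0}|\hat\sigma(t)|$ satisfies $\E\delta^3=o(\varepsilon_L)$, uniformly in $V'$.

In the parallel composition, the law of $(\pi,\sigma)$ has density
\[
\theta=q\sum_x\pi(x)\sigma(x)=1+\sum_{t\neq0}\overline{\hat\sigma(t)}\hat\pi(t)
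\]
with respect to the product of the marginals. The joint posterior $\pi'=q\pi\sigma/\theta$ satisfies
\[
\theta\,(\hat\pi'(1)-\hat\pi(1))=\sum_{t\neq0}\overline{\hat\sigma(t)}\,\big(\hat\pi(1+t)-\hat\pi(1)\hat\pi(t)\big)=:\Delta.
\]
Posteriors form a martingale. So the increase of $m$ is the mean of $\theta|\hat\pi'(1)-\hat\pi(1)|^2$ under the product law. This integrand is $|\Delta|^2+O(\delta^3)$: for $\delta\leq1/2$ use $1/\theta=1+O(\delta)$, and for $\delta>1/2$ all terms are bounded. Orthogonality of the $\hat\sigma(t)$ now gives (a) with
\[
\psi(V)=\sum_{t\neq0}\E\big|\hat\pi(1+t)-\hat\pi(1)\hat\pi(t)\big|^2 .
\]

To prove (b), put $\sigma$ in place of $\pi$ and expand the squares. With $m=\varepsilon_Lm(V')$, the terms $|\hat\sigma(1+t)|^2$ contribute $1+(q-2)m$. The cross term for $t=-1$ contributes $-2m$. All other terms are $O(\E\delta^3)$. Thus $\kappa=q-4$.

For (c), take $V'$ noiseless. Then
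\[
1-Z(G_L)=\tfrac12\E\big(\sqrt{q\sigma(0)}-\sqrt{q\sigma(1)}\big)^2=\tfrac18\E\big(q\sigma(0)-q\sigma(1)\big)^2+O(\E\delta^3).
\]
The last second moment is $\varepsilon_L\sum_t|1-\chi(t)|^2=2q\varepsilon_L$. Hence $\zeta=q/4$, and $q/4\neq q-2$ for every integer $q$.

\emph{Case 2: all Fourier coefficients of the posterior of $W$ have modulus $0$ or $1$, almost surely.} The coefficients of modulus $1$ are indexed by a random additive subgroup $S$ of $\F_q$, independent of the input. The channel reveals exactly the values $\chi(tx)$ for $t\in S$. Series and parallel composition take the intersection and the sum of independent subgroups, and $m$ is the probability that $1\in S$.

The elements $a$ such that $aS\subseteq S$ almost surely form a subfield $\F_r$. We have $r<q$ because $W$ is not an erasure channel. The subgroup of every channel in $\cS$ is an $\F_r$-subspace. If $a\notin\F_r$ and $t\neq0$, then
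\[
\Pr(t\in S,\ at\in S)<m(W).
\]
Otherwise $t\in S$ would imply $at\in S$ almost surely, and by symmetry this would hold for all $t$. Consequently, the subgroup of $G_L*V'$ has $\F_r$-dimension at least two with probability $o(\varepsilon_L)$. It equals any given one of the $(q-1)/(r-1)$ lines with probability $\varepsilon_Lm(V')+o(\varepsilon_L)$.

If the subgroup $S_V$ of $V$ does not contain $1$, exactly $|S_V|$ lines have a sum with $S_V$ that contains $1$. So (a) holds with
\[
\psi(V)=\E\big[|S_V|\mathbf 1_{\{1\notin S_V\}}\big]=\E\Big[(1-|\hat\pi(1)|^2)\sum_t|\hat\pi(t)|^2\Big],
\]
where the last expression defines $\psi$ for all channels. Statement (b) follows with
\[
\kappa=r\Big(\frac{q-1}{r-1}-1\Big)-\frac{q-1}{r-1}=q-r-1.
\]
Finally, $1-Z(G_L)$ is the probability that $\chi$ is nontrivial on the subgroup of $G_L$. The annihilator of $\F_r$ has $q/r$ elements, so $\chi$ is nontrivial on $(q-q/r)/(r-1)=q/r$ lines. Hence $\zeta=q/r$, and $\kappa+2-\zeta=(q-r)(r-1)/r>0$.
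\end{IEEEproof}

\begin{prop}\label{prop:seed}
There are isospectral codes $B,B'$ with $I(B,W)>I(B',W)$.
\end{prop}

\begin{IEEEproof}
Suppose not. By Lemmas \ref{lem:pointed} and \ref{lem:nine}, $m(U)=m(U')$ for all $\alpha,\beta,\gamma\in\cS$. Write $a=m(\alpha)$, $b=m(\beta)$ and $c=m(\alpha\parallel\beta)$.

Fix $\alpha,\beta$ and take $\gamma=G_L$. Apply Lemma \ref{lem:weak}(a) to the inner and the outer parallel compositions, and use the continuity of $\psi$. This gives
\begin{align*}
m(U)&=ab+\varepsilon_L\big[ab^2\psi(\alpha)+c\,\psi(\alpha*\beta)\big]+o(\varepsilon_L),\\
m(U')&=ab+\varepsilon_L\big[b\,\psi(\alpha)+a\,\psi(\alpha*\beta)\big]+o(\varepsilon_L).
\end{align*}
Therefore
\begin{equation}\label{eq:star}
(c-a)\,\psi(\alpha*\beta)=b(1-ab)\,\psi(\alpha)\qquad\text{for all }\alpha,\beta\in\cS.
\end{equation}

Now take $\alpha=G_L$ in (\ref{eq:star}). Then $a=\varepsilon_L$ and $c=b+\varepsilon_L\psi(\beta)+o(\varepsilon_L)$. By Lemma \ref{lem:weak}(b), the terms of order $\varepsilon_L$ give $\psi(\beta)-1+\kappa b^2=\kappa b-b^2$. With $\lambda=\kappa+1\geq-1$, this says
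\[
\psi(\beta)=(1-b)(1+\lambda b)\qquad\text{for all }\beta\in\cS.
\]
Substituting into (\ref{eq:star}), we obtain, whenever $b<1$,
\begin{equation}\label{eq:par}
1-c=\frac{(1-a)(1-b)}{1+\lambda ab}.
\end{equation}

Let $0<b<1$ and apply (\ref{eq:par}) with $\alpha=\beta^{\parallel j}$. By Proposition \ref{prop:elem}(ii), $1-m(\beta^{\parallel j})$ tends to zero and its $j$-th root tends to $Z(\beta)$. By (\ref{eq:par}), the ratio of consecutive terms tends to $(1-b)/(1+\lambda b)$. Hence
\[
Z(\beta)=\frac{1-b}{1+\lambda b}.
\]
For $\beta=G_L$ this gives $Z(G_L)=1-(\kappa+2)\varepsilon_L+o(\varepsilon_L)$, contradicting Lemma \ref{lem:weak}(c).
\end{IEEEproof}

In the remaining sections we fix such a pair $B,B'$, of length $\ell$ and dimension $k$, and we put $X=\F_q^k$.

\section{$\Pd$ and decoding thresholds}

We now turn the difference of entropies into a difference of error exponents. The outer code will consist of one random block for every element of $\Gamma$, which makes it equivariant. The blocks will be long enough that the main contribution to the error probability comes from words that use only one of them.

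\begin{lemma}\label{lem:rep}
For every $0<\rho<1$, a repetition code $J$ of length $1$ or $2$ satisfies $E_J>\rho R_J$ on $W$.
\end{lemma}

\begin{IEEEproof}
For a repetition code, $\xi=q\pi(0)^s/\sum_x\pi(x)^s$, where $\pi$ is the posterior of the repeated symbol. By symmetry, $\xi$ is $\sP$-almost surely constant only if $\pi$ is almost surely uniform on a set of fixed size.

Suppose that this happens for length $1$. The size lies strictly between $1$ and $q$, since $W$ is not an erasure channel. Given the input $0$, the set contains $0$, and multiplication by a suitable scalar changes it. So two independent such sets are equal with positive probability and different with positive probability. The size of their intersection is not constant, and Proposition \ref{prop:gal}(i) applies to length $2$.
\end{IEEEproof}

\begin{prop}\label{prop:amp}
There are constants $\eta,c>0$ and a neighborhood $\mathcal U$ of $W$ with the following property. For all large $N$ there are isospectral codes $F_N,F_N'$ of length at most $e^{cN}$ such that
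\[
\Pd(F_N,W)\leq12e^{-\eta N},\qquad
\inf_{\widetilde W\in\mathcal U}\Pd(F'_N,\widetilde W)\geq1-\exp\big(-e^{\eta N}/(8q)\big).
\]
\end{prop}

\begin{IEEEproof}
\emph{Parameters.} By Proposition \ref{prop:gal}(i), we can fix $\rho\in(0,1)$ with $E_B-E_{B'}=13\eta>0$. Take $J$ from Lemma \ref{lem:rep}, and choose an integer $a$ with
\begin{equation}\label{eq:a}
a(E_J-\rho R_J)\geq(k^2+k)\ln q+R_{B'}+7\eta.
\end{equation}
The symbols $E$ and $R$ always refer to $W$. Let $\mathcal U$ be the set of channels on which each of $aE_J$, $aR_J$, $E_{B'}$, $R_{B'}$ differs from its value at $W$ by less than $\eta$. Put $\Gamma=GL(X)^N$ and $T=|\Gamma|\leq q^{k^2N}$, and define
\[
K=\Big\lceil\frac{N(aR_J+R_{B'}+5\eta)}{\ln q}\Big\rceil,\qquad
\theta=q^{\rho K}e^{-aNE_J},\qquad \omega=T\theta e^{-NE_B}.
\]
By (\ref{eq:a}), $T\theta q^{kN}\leq qe^{-2\eta N}$. So, for large $N$,
\begin{equation}\label{eq:small}
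3T\theta q^{kN}\leq1/2,\qquad\omega\leq e^{-\eta N}.
\end{equation}

\emph{Construction.} Choose independent uniform linear maps $G:\F_q^K\to J^{aN}$ and $\phi_0:\F_q^K\to X^N$. The message $(u_g)_{g\in\Gamma}$ will be encoded as
\begin{equation}\label{eq:code}
\Big((Gu_g)_{g\in\Gamma},\ B^N\sum_{g\in\Gamma}g\phi_0(u_g)\Big).
\end{equation}
Write $\cL_g,\xi_g$ for the quantities attached to block $g$, and $\cL_0,\xi_0$ for those attached to the last block. Let
\[
\sigma_g=\sum_{u\neq0}\cL_g(Gu)^s,\qquad
\tau_g=\sum_{u\neq0}\cL_g(Gu)^s\,\cL_0(B^Ng\phi_0u)^s .
\]
For $u\neq0$, the word $(Gu,B^Ng\phi_0u)$ is uniform on $J^{aN}\oplus B^N$. The value of $\E_\sP\sigma_g^\rho$ does not depend on $g$. By Proposition \ref{prop:gal}(ii) and Markov's inequality, we can fix $G$ and $\phi_0$ so that, on $W$,
\begin{equation}\label{eq:choice}
\E_\sP\,\sigma_g^\rho\leq3\theta,\qquad\sum_g\E_\sP\,\tau_g^\rho\leq3\omega.
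\end{equation}
The map $G$ is injective, since otherwise $\sigma_g\geq1>3\theta$.

Let $D=\{(Gu_g)_g\}$ and $\phi((Gu_g)_g)=\sum_gg\phi_0(u_g)$. Moving each block $g$ to the position $hg$ replaces $\phi$ by $h\phi$, so $(D,\phi)$ is equivariant. The code (\ref{eq:code}) is $D[B]$. By Lemma \ref{lem:sym}, it is isospectral with $D[B']$.

\emph{Upper bound for $D[B]$.} Send zero through $W$. An error requires a nonzero codeword with likelihood ratio at least $1$. Let $S=\{g:u_g\neq0\}$ for this word. If $S=\{g\}$, then $\tau_g\geq1$. If $|S|\geq2$, then
\[
\Big(\prod_{g\in S}\sigma_g\Big)\sum_{y\in B^N}\cL_0(y)^s\geq1,
\]
and the factors are independent. Apply Markov's inequality to the $\rho$-th powers. By (\ref{eq:choice}), Proposition \ref{prop:gal}(ii) and (\ref{eq:small}),
\begin{equation}\label{eq:up}
\Pd(D[B],W)\leq3\omega+q^{kN}e^{-NE_B}\sum_{j\geq2}(3T\theta)^j\leq6\omega.
\end{equation}

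\emph{Lower bound for $D[B']$.} Send zero through $\widetilde W\in\mathcal U$. The measures $\sP,\sQ$ and the functions $\xi,\cL$ now refer to $\widetilde W$, and the last block uses $B'$. Consider the events
\[
\mathcal T_g=\{|\ln\xi_g-aNR_J|\leq2\eta N\},\qquad
\mathcal T_0=\{|\ln\xi_0-NR_{B'}|\leq2\eta N\}.
\]
By Chebyshev's inequality and Proposition \ref{prop:gal}(i), their $\sQ$-probabilities tend to $1$, uniformly on $\mathcal U$. Let $\mathcal E_g$ be the event that $\mathcal T_g$ and $\mathcal T_0$ hold and that
\[
\cL_g(Gu)\,\cL_0(B'^Ng\phi_0u)\geq1\quad\text{for some }u\neq0.
\]
On $\mathcal T_g\cap\mathcal T_0$ we have $\xi_g\xi_0\leq q^Ke^{-\eta N}$. Apply Proposition \ref{prop:gal}(iii) to the subcode $\{(Gu,B'^Ng\phi_0u)\}$ of $J^{aN}\oplus B'^N$. It gives $\sQ(\mathcal E_g)\geq1/2$ for large $N$. By (\ref{eq:tilt}),
\begin{align*}
\sP(\mathcal E_g)&\geq\tfrac12\exp\big(-N(aE_J+E_{B'}+2\eta)+\rho N(aR_J+R_{B'}-4\eta)\big)\\
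&\geq\frac{\theta}{2q}\,e^{-NE_{B'}-11\eta N}=\frac{\omega}{2qT}\,e^{2\eta N}.
\end{align*}
On the other hand, (\ref{eq:tilt}) and (\ref{eq:a}) give
\[
\sP(\mathcal T_g)\leq\exp\big(-N(aE_J-\rho aR_J-3\eta)\big)\leq1/T.
\]

Condition on the output of the last block. The events $\mathcal E_g$ are then independent, and their conditional probabilities $p_g$ are at most $1/T$. So their union has conditional probability at least $1-e^{-\sum p_g}\geq\frac12\sum_gp_g$. On this union, some nonzero codeword is at least as likely as zero, and the decoder errs with probability at least $1/2$. Therefore
\begin{equation}\label{eq:low}
\Pd(D[B'],\widetilde W)\geq\frac{\omega}{8q}\,e^{2\eta N}.
\end{equation}

\emph{Direct sums.} Let $M=\lceil e^{-\eta N}/\omega\rceil$, and put $F_N=D[B]^M$ and $F'_N=D[B']^M$. By (\ref{eq:small}), $e^{-\eta N}\leq M\omega\leq2e^{-\eta N}$. Success probabilities multiply under direct sums, so (\ref{eq:up}) and (\ref{eq:low}) give the stated bounds. Both $T$ and $1/\omega$ are at most exponential in $N$, and hence so is the length.
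\end{IEEEproof}

\begin{theorem}\label{thm:main}
Let $W$ be a symmetric channel over $\F_q$ that is not an erasure channel, and let $0<R\leq I(W)/\ln q$. There are a neighborhood $\mathcal U$ of $W$ among symmetric channels and, for all large $n$, isospectral $[n,k_n]_q$-codes $C_n,C_n'$ such that
\[
\frac{k_n}{n}\to R,\qquad \Pd(C_n,W)\to0,\qquad\inf_{\widetilde W\in\mathcal U}\Pd(C_n',\widetilde W)\to1 .
\]
\end{theorem}

\begin{IEEEproof}
Take $N=\lfloor(\ln n)/(2c)\rfloor$ in Proposition \ref{prop:amp}. The codes $F_N,F'_N$ then have length at most $\sqrt n$. On the remaining coordinates, choose a linear code with rate tending to $R$ and error probability on $W$ tending to zero. Such codes exist by Proposition \ref{prop:gal}(i) and (ii), applied to a random generator matrix. Let $C_n$ and $C_n'$ be its direct sums with $F_N$ and $F_N'$.
\end{IEEEproof}

\begin{cor}\label{cor:main}
\begin{enumerate}
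\item[(a)] On a symmetric channel $W$, the error probability $\Pd(C,W)$ is a function of the length and the spectra-matrix of $C$ if and only if $W$ is an erasure channel.
\item[(b)] Let $0<p<1-1/q$. There are $p'<p$ and two isospectral families whose rates tend to the capacity of the $q$-ary symmetric channel with crossover probability $p$. The first has $\Pd\to0$ for all crossover probabilities in $[0,p]$. The second has $\Pd\to1$ for all crossover probabilities in $[p',1-1/q]$.
\end{enumerate}
\end{cor}

\begin{IEEEproof}
Part (a) follows from (\ref{eq:LF}) and Theorem \ref{thm:main}. For (b), the $q$-ary symmetric channel depends continuously on its crossover probability, and it is degraded when that probability increases within $[0,1-1/q]$.
\end{IEEEproof}

The argument for (b) applies equally to the binary-input Gaussian channel at any positive finite signal-to-noise ratio.

\section{$\Pd$ and large minimal distance}

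In Theorem \ref{thm:main}, the failure takes place in a short direct summand with minimal distance $O(\log n)$. We now show that, on $W$ itself, the separation does not depend on words of such low weight. We use random linear hashing twice: to hide information, as in \cite{ILL}, and to recover it, as in Slepian--Wolf coding \cite{SW}. In this section $T=|GL(X)|$.

\begin{lemma}\label{lem:block}
There is $c>0$ such that, for all large $t$, some linear code $D_0$ of length $t$ and some linear map $\phi_0:D_0\to X$ satisfy:
\begin{enumerate}
\item[(i)] $D_0$ has minimal distance at least $ct$, and $I(D_0,W)=tI(W)-o(t)$;
\item[(ii)] the code $D_1=\{(d_1,\dots,d_T)\in D_0^T:\sum_gd_g=0\}$ has $\Pd(D_1,W)\leq e^{-ct}$;
\item[(iii)] if $d$ is uniform on $D_0$ and $Y$ is its output on $W$, then $H(\phi_0(d)\mid Y)=k\ln q-o(1)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $F\neq0$ be a subcode of the sum-zero code of length $T$. We first check that $I(F,W)>I(W)\dim F$. The outputs on an information set give exactly $I(W)\dim F$. Since $F$ has no word of weight one, its support contains a further coordinate. The outputs on the information set observe that coordinate through a channel $W^{*j}$, which is not noiseless. Distinct inputs of $W$ have distinct output laws, so the output at that coordinate gives additional information.

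There are finitely many such $F$. By Proposition \ref{prop:gal}(i), we can choose $R_0\in(I(W),\ln q)$ and $\rho\in(0,1)$ with $E_F>\rho R_0\dim F$ for all of them. Let $K=\lfloor tR_0/\ln q\rfloor$, and let $D_0$ be the image of a uniform linear map $G:\F_q^K\to\F_q^t$. We show that (i) and (ii) hold with probability tending to one.

Injectivity of $G$ and the distance bound follow from the Gilbert--Varshamov argument, since $R_0<\ln q$. For any fixed rate below capacity, the restriction of $G$ to the corresponding number of message symbols gives a subcode with vanishing error probability. The value $I(D_0,W)$ is at least the value of $I$ for any subcode, and at most $tI(W)$. Fano's inequality now gives (i).

For (ii), consider a nonzero $(u_1,\dots,u_T)\in(\F_q^K)^T$ with sum zero. The $K$ vectors $(u_{1,j},\dots,u_{T,j})$ span one of the codes $F$. At most $q^{K\dim F}$ messages give a particular $F$. For each of them, $(Gu_1,\dots,Gu_T)$ is uniform on $F^t$, after a fixed reordering of the coordinates. By Proposition \ref{prop:gal}(ii), the mean error probability is at most $\sum_Fq^{\rho K\dim F}e^{-tE_F}$, which is exponentially small. Markov's inequality gives (ii).

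Fix such a $G$. The posterior probability of the transmitted word is $\Pi(d)=f_d/(q^Kf)$, where $f$ is the density of the output with respect to $\mu^t$. For any $\epsilon>0$, we have $\Pr(f\leq e^{-\epsilon t})\leq e^{-\epsilon t}$. Also, $\ln f_d$ is a sum of $t$ independent, identically distributed terms of mean $I(W)$. Since $R_0>I(W)$, it follows that $\Pi(d)\to0$ in probability. Therefore
\[
\E\sum_{d'}\Pi(d')^2=\E\,\Pi(d)\to0.
\]
For a uniform linear map $\phi_0$, the mean collision probability of $\phi_0(d)$ given $Y$ is thus at most $q^{-k}+o(1)$. Fix a map that attains this bound. Jensen's inequality gives (iii).
\end{IEEEproof}

\begin{theorem}\label{thm:dist}
Let $W$ be a symmetric channel over $\F_q$ that is not an erasure channel, and let $0<\nu<1/3$. For infinitely many $n$ there are isospectral $[n,k_n]_q$-codes $C_n,C_n'$, with minimal distance at least $n^\nu$, such that
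\[
\frac{k_n}{n}\to\frac{I(W)}{\ln q},\qquad\Pd(C_n,W)\to0,\qquad\Pd(C_n',W)\to1 .
\]
\end{theorem}

\begin{IEEEproof}
Take $D_0$ and $\phi_0$ from Lemma \ref{lem:block}, and index the $T$ components of $D_0^T$ by $GL(X)$. For $d=(d_g)\in D_0^T$, put $x=\sum_gg\phi_0(d_g)$. Let $\mathcal B=\{(d,Bx)\}$ and $\mathcal B'=\{(d,B'x)\}$.

Send a uniform word of $\mathcal B$, and let $Y_1,Y_0$ be the outputs of its two parts. Conditioning on all components of $d$ but one, Lemma \ref{lem:block}(iii) gives $H(x\mid Y_1)=k\ln q-o(1)$. So $x$ is uniform for large $t$, and $I(Y_0;Y_1)\leq I(x;Y_1)=o(1)$. Since $I(d;Y_0\mid Y_1)=I(x;Y_0)-I(Y_0;Y_1)$, we obtain
\begin{equation}\label{eq:H}
H:=H(\mathcal B,W)=T\,H(D_0,W)-I(B,W)+o(1).
\end{equation}
The same formula holds for $H':=H(\mathcal B',W)$ with $B'$ in place of $B$. Hence $H'\geq H+5\eta$ for some fixed $\eta>0$ and all large $t$.

Choose $b>2$ with $\nu<1/(b+1)$, and put
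\[
N=\lceil t^b\rceil,\qquad r=\lceil N(H+3\eta)/\ln q\rceil,\qquad n=N(Tt+\ell).
\]
For $(d_{i,g})\in(D_0^T)^N$, let $\Sigma=(\sum_gd_{i,g})_{i\leq N}\in D_0^N$. Take a uniform linear map $\Phi:D_0^N\to\F_q^r$. Let $C_n\subseteq\mathcal B^N$ and $C_n'\subseteq\mathcal B'^N$ be the subcodes defined by $\Phi(\Sigma)=0$.

These codes are $D[B]$ and $D[B']$, where $D=\{(d_{i,g}):\Phi(\Sigma)=0\}$ and $\phi=(\sum_gg\phi_0(d_{i,g}))_i$. For $(h_i)\in GL(X)^N$, moving the block $(i,g)$ to the position $(i,h_ig)$ preserves $\Sigma$ and applies $(h_i)$ to $\phi$. By Lemma \ref{lem:sym}, the codes are isospectral. Their minimal distance is at least $ct$, which exceeds $n^\nu$ for large $t$. By (\ref{eq:H}) and Lemma \ref{lem:block}(i),
\[
\ln|C_n|\geq NT\ln|D_0|-r\ln q\geq N\big(T\,I(D_0,W)-O(1)\big)=n(I(W)-o(1)).
\]

By symmetry, decoding $C_n$ is equivalent to decoding a uniform word of $\mathcal B^N$ when $\Phi(\Sigma)$ is given to the receiver. The same holds for $C_n'$. Consider the posterior probability of the transmitted word given only the channel output. Its negative logarithm is a sum of $N$ independent terms, each of mean $H$ (or $H'$). Each term has second moment $O(t^2)$, because $\sum_jp_j\ln^2p_j=O(\ln^2M)$ for any distribution on $M\geq2$ points. Since $t^2/N\to0$, the sum is within $\eta N$ of its mean with probability tending to one.

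For $C_n$, list the words of posterior probability at least $e^{-N(H+\eta)}$. There are at most $e^{N(H+\eta)}$ of them, and the list contains the transmitted word with probability tending to one. On average over $\Phi$, the probability that a listed word has the correct $\Phi(\Sigma)$ but a wrong $\Sigma$ is at most $e^{N(H+\eta)}q^{-r}\to0$. So, for some fixed $\Phi$, the receiver recovers $\Sigma$ with probability tending to one. Given $\Sigma$, each $(d_{i,g})_g$ lies in a known coset of $D_1$. By Lemma \ref{lem:block}(ii), all of them are decoded correctly except with probability at most $Ne^{-ct}$. Thus $\Pd(C_n,W)\to0$. The converse to the coding theorem now shows that the rate tends to $I(W)/\ln q$.

For $C_n'$, fix a deterministic optimal decoder. For each channel output it can produce at most $q^r$ words, one for each value of $\Phi(\Sigma)$. Its success probability is therefore at most
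\[
o(1)+q^re^{-N(H'-\eta)}\leq o(1)+qe^{-\eta N},
\]
which tends to zero.
\end{IEEEproof}

\section{Conclusion}

Among symmetric channels, the spectra-matrix determines the block error probability exactly for the erasure channels. On any other such channel, every upper bound that uses only the spectra-matrix has lower limit at least one along some capacity-achieving family. Likewise, every such lower bound tends to zero along some family whose error probability tends to one. The spectra can still certify particular codes, as they do for random ones.

We have not estimated the size of the neighborhood in Theorem \ref{thm:main}. It cannot be arbitrarily large. For $q=2$, inequality (3) of \cite{HKMU} and equation (\ref{eq:LF}) show that if a family is reliable at crossover probability $p\leq1/2$, then every isospectral family is reliable on all symmetric channels with Bhattacharyya parameter at most $2p$. The largest possible gap between thresholds remains to be found. Our constructions also leave open whether a gap can occur for codes of linear minimal distance, or for the bit error probability.

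\begin{thebibliography}{99}

\bibitem{wei} V. K. Wei, ``Generalized Hamming weights for linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 37, pp. 1412--1418, 1991.

\bibitem{greene} C. Greene, ``Weight enumeration and the geometry of linear codes,'' \emph{Stud. Appl. Math.}, vol. 55, pp. 119--128, 1976.

\bibitem{britz} T. Britz, ``Code enumerators and Tutte polynomials,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, pp. 4350--4358, 2010.

\bibitem{LF} L. C. Lemes and M. Firer, ``Generalized weights and bounds for error probability over erasure channels,'' arXiv:1407.4518, 2014.

\bibitem{BR} T. Britz and C. G. Rutherford, ``Covering radii are not matroid invariants,'' \emph{Discrete Math.}, vol. 296, pp. 117--120, 2005.

\bibitem{HSS} J. H\k{a}z{\l}a, A. Samorodnitsky, and O. Sberlo, ``On codes decoding a constant fraction of errors on the BSC,'' in \emph{Proc. STOC}, 2021.

\bibitem{HKMU} H. Hassani, S. Kudekar, M. Mondelli, and R. Urbanke, ``A sharp Bhattacharyya entropy inequality for binary linear codes,'' arXiv:2612.21208, 2026.

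\bibitem{tutte} W. T. Tutte, ``Codichromatic graphs,'' \emph{J. Combin. Theory Ser. B}, vol. 16, pp. 168--174, 1974.

\bibitem{bry} T. Brylawski, ``The Tutte polynomial, Part I: General theory,'' in \emph{Matroid Theory and Its Applications}. Naples: Liguori, 1982, pp. 125--275.

\bibitem{gal} R. G. Gallager, ``A simple derivation of the coding theorem and some applications,'' \emph{IEEE Trans. Inf. Theory}, vol. 11, pp. 3--18, 1965.

\bibitem{SGB} C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, ``Lower bounds to error probability for coding on discrete memoryless channels. I,'' \emph{Inform. Control}, vol. 10, pp. 65--103, 1967.

\bibitem{klove} T. Kl{\o}ve, ``Support weight distribution of linear codes,'' \emph{Discrete Math.}, vol. 106/107, pp. 311--316, 1992.

\bibitem{sly} A. Sly, ``Reconstruction for the Potts model,'' \emph{Ann. Probab.}, vol. 39, pp. 1365--1406, 2011.

\bibitem{ILL} R. Impagliazzo, L. A. Levin, and M. Luby, ``Pseudo-random generation from one-way functions,'' in \emph{Proc. STOC}, 1989, pp. 12--24.

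\bibitem{SW} D. Slepian and J. K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, pp. 471--480, 1973.

\end{thebibliography}

\end{document}
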